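# The Exact Cost of Debiasing through Bounded Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sees outcomes only for the agents it admits can keep a biased decision rule indefinitely. Bounded exploration, which widens admission only a little at a time, has been analyzed for one unknown parameter of a fixed one-dimensional score. We determine its cost when the score itself must be relearned, in any dimension and without a parametric model. Suppose the current linear rule has false positive and false negative rates at most $a\le 1/4$, and some linear rule has rates at most $b<a$. We find the exact worst-case error rate that the firm must tolerate on the way from one to the other. For log-concave feature-label distributions it is
$$a+\Big(1-\frac{a}{1-\sqrt{1-a-b}}\Big)_+^2 .$$
It is $a$ for symmetric log-concave distributions. It is $a+b$ for unimodal distributions, the same as for arbitrary ones. One algorithm attains all three values from censored feedback, and for log-concave distributions it can maintain equality of opportunity while exploring. The main tool is a sharp inequality for three halfspaces that cover a log-concave distribution.

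## 1 Introduction

Lenders and employers learn whether an applicant was qualified only after accepting them. A rule trained on biased data therefore withholds the evidence needed to correct it. Accepting rejected applicants at random restores that evidence, but it exposes the firm to applicants of every quality. Yang, Liu and Naghizadeh [22] proposed *bounded exploration* instead, in which the firm goes only a limited distance beyond its current rule.

Their analysis assumes a fixed score, unimodal score distributions and a single unknown parameter. They leave open how to remove the parametric assumption, how to revise a score built from many features, and how to make exploration itself fair.

Revising the score raises a new difficulty. When only a threshold moves, each error rate changes monotonically, so the error rates of intermediate rules lie between those of the endpoints. When a boundary rotates, every gradual route to a better rule may pass through worse ones. We ask how much worse they must be.

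**Our algorithm.** The `safe expansion` algorithm (Algorithm 1) keeps a dataset that is unbiased on the region explored so far. In each round it deploys a deterministic rule that reaches slightly outside this region and whose error rates can already be certified. It stops when no such rule remains.

**Summary of findings and contributions.**

1. *What bounded exploration can reach.* For every population, the algorithm learns the error rates of every rule joined to the initial one by a path of acceptable rules (Theorem 1). The number of rounds does not depend on the dimension.

2. *A three-halfspace inequality.* We prove a sharp strengthening of the union bound for log-concave distributions (Theorem 2).

3. *The exact cost of debiasing.* Our main result (Theorem 3) gives the three values in the abstract, with matching lower bounds. A firm whose error rates are 20% may have to tolerate nearly 40% if the distributions are unimodal. If they are log-concave, 21.3% always suffices.

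4. *Computation and fairness.* In the log-concave regime where no extra error is needed, a polynomial-time algorithm suffices (Theorem 4). Equality of opportunity can be maintained during exploration (Proposition 1).

**Related work.** The closest works are [22] and its sequel [23], whose guarantees are one-dimensional and parametric. Bechavod et al. [3], Kilbertus et al. [13] and Keswani et al. [12] handle censored feedback through randomized exploration, and Wei [21] through dynamic programming. These works do not determine the cost of limiting how far exploration reaches. Growing a certified set of decisions is the idea behind SafeOpt [19]. We replace its smoothness assumptions with the probability of the unexplored region, which can be estimated without labels.

With uncensored labels, linear rules can be learned from samples near the boundary when the *pooled* features are log-concave [1, 7]; see [24] for affine rules under this assumption. Frei et al. [9] treat rotationally symmetric classes. Theorem 4 borrows the smoothed loss of [7] and the common descent direction of [8].

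Our symmetric case follows from the known convexity of floating bodies [16, 14, 5]. Without symmetry, the bounds we know from the literature lose a constant factor: the union bound loses $2$, and the comparison of floating bodies in [11] loses $e$. Theorem 2 extends the classical planar constant $4/9$ [17, 10] to unequal masses. Its proof uses Ball's convex body [2] and the classical fact, due to Dupin, that a locally minimal cut through a point is bisected there (see [18]).

## 2 Model and Preliminaries

**The environment.** Agents arrive i.i.d., each with features $X\in\mathbb R^d$, a group $g$ and a label $y\in\{0,1\}$. The firm sees every agent's features and group. It sees the label only on admission.

A *cell* is a pair $j=(g,y)$. It has probability $\alpha_j\ge\alpha>0$, and its feature distribution $P_j$ has a density. As in the objective of [22], the $\alpha_j$ are known and the $P_j$ are not. We write $\mathbb P$ for the law of an arriving agent.

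A *rule* is the set $H$ of agents it admits. A *linear rule* has the form $\{\ell\ge0\}$, where $\ell(x)=\langle w,x\rangle-\theta$. The error rate $e_j(H)$ is $P_j(H)$ if $y=0$ and $1-P_j(H)$ if $y=1$. Let $\mathbf e(H)$ be the vector of these rates and $e(H)$ its largest entry.

**Quantifying bias.** The firm inherits a rule $H_0$. We assume nothing about the data that produced it. Its bias is the gap between its error rates and those of the best rule.

**Bounded exploration.** The firm deploys rules $H_0,H_1,\dots$, each on a batch of arrivals. Let $E_t=H_0\cup\dots\cup H_t$ be the explored region.

**Definition 1.** The sequence has *depth* $\delta$ if $\mathbb P(H_t\setminus E_{t-1})\le\delta$ for all $t\ge1$. It respects the *cap* $c$ if $e(H_t)\le c$ for all $t$.

The policy of [22] gives every agent above a lower bound $\mathrm{LB}_t$ a chance of admission. In our accounting, its deployed rule is $\{x\ge \mathrm{LB}_t\}$.

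**Definition 2.** Fix a family of populations and $0<b<a$. Call $c\ge a$ *sufficient* if, for every $\delta>0$, some policy deploying linear rules has the following guarantee throughout the family. Whenever $e(H_0)\le a$ and some linear rule has $e\le b$, then with probability at least $1-\delta$ the policy has depth $\delta$, respects the cap $c$, and ends at a rule with $e\le b+\delta$. The *critical cap* $c^*(a,b)$ is the infimum of the sufficient $c$.

We call a population *log-concave* if every $P_j$ has a log-concave density, and *symmetric* if every $P_j$ is symmetric about some point. We call it *unimodal* if every linear score is unimodal in every cell. This is the shape assumption of [22], imposed on all scores at once.

For $0<b\le a$ with $a+b<1$, define
$$\rho=1-\sqrt{1-a-b},\qquad \Psi(a,b)=a+(1-a/\rho)_+^2 .$$
Then $\Psi(a,b)=a$ exactly when $b\le a(1-a)$. Also, for $a<1/2$,
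$$\Psi(a,b)\le\Psi(a,a)=a+\tfrac14\big(1-\sqrt{1-2a}\big)^2. \tag{1}$$

## 3 A `Safe Expansion` Algorithm with Bounded Exploration

The firm specifies a class $\mathcal H$ of rules and a set $\mathcal C$ of acceptable error vectors. This set can encode caps, fairness constraints, or both. Distances between error vectors are in the maximum norm.

> **Algorithm 1 (`safe expansion`).** Fix $\delta\in(0,1)$ and a batch size $n$. Put $E_{-1}=\emptyset$. In round $t=0,1,\dots$:
>
> **Step I: Collect data.** Deploy $H_t$ on $n$ arrivals. Add to the dataset only those in $H_t\setminus E_{t-1}$.
>
> **Step II: Update the estimates.** For $H\in\mathcal H$, estimate $P_j(H)$ by the number of stored cell-$j$ agents in $H$, divided by $n\alpha_j$. Let $\hat{\mathbf e}_t(H)$ be the resulting error vector. Let $\hat u_t(H)$ be the fraction of the current batch in $H\setminus E_t$.
>
> **Step III: Expand.** Call $H$ *certified* if $\hat u_t(H)\le3\delta/4$ and $\hat{\mathbf e}_t(H)$ is within $\delta/\alpha$ of $\mathcal C$. Choose as $H_{t+1}$ any certified rule with $\hat u_t(H)\ge\delta/4$. If there is none, stop.

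Step I samples each explored region from exactly one batch. Like the downsampling in [22], this prevents adaptive sampling bias. The algorithm uses no shape assumption.

## 4 Theoretical Analysis

### 4.1 What bounded exploration can reach

A *path* is a family of rules that is continuous for the distance $\mathbb P(H\triangle H')$. It is *acceptable* if all its error vectors lie in $\mathcal C$.

**Theorem 1.** *Let $\mathcal H$ have VC dimension $v$, and let $n\ge C\delta^{-4}\big(v+\log\frac1{\alpha\beta\delta}\big)$ for a large universal constant $C$. For every population, with probability at least $1-\beta$:*

**(a)** *Algorithm 1 stops by round $8/\delta$.*

**(b)** *Every rule $H$ certified in round $t$ has $\mathbb P(H\setminus E_t)\le\delta$. Its error vector is within $\delta/\alpha$ of its estimate and within $2\delta/\alpha$ of $\mathcal C$.*

**(c)** *When the algorithm stops, every rule joined to $H_0$ by an acceptable path is certified.*

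The proof is in Appendix A. The firm does not need to know the path. It therefore remains to find out when an acceptable path exists.

### 4.2 A three-halfspace inequality

**Theorem 2.** *Let $(V_1,V_2,V_3)$ be a log-concave random vector with $V_1+V_2+V_3=0$. Suppose that $\Pr(V_i\ge0)\le x_i$, where $x_i+x_k<1$ for all $i\ne k$. Then*
$$\sqrt{1-x_1-x_2}+\sqrt{1-x_1-x_3}+\sqrt{1-x_2-x_3}\le1. \tag{2}$$

Uniform distributions on triangles give equality (Appendix C).

*Proof sketch:* We replace the distribution by a planar convex body whose sectors have the same masses. We then rotate the three boundary lines until the origin bisects all three chords. Their endpoints span a centrally symmetric hexagon. After squaring the left side of (2), the square terms are bounded by the area outside the hexagon, and the cross terms by the area inside it. Appendix B gives the full proof, together with that of the following corollary.

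**Corollary 1.** *Let $X$ have a density, and let $\ell_0,\ell_1$ be affine functions with $\Pr(\ell_0(X)\ge0)\le a$ and $\Pr(\ell_1(X)\ge0)\le b$. Assume $0<b\le a\le1/2$ and $a+b<1$. For $t\in[0,1]$, put $\ell_t=(1-t)\ell_0+t\ell_1$. Then $\Pr(\ell_t(X)\ge0)$ is at most:*

**(a)** *$a+b$ in general;*

**(b)** *$\Psi(a,b)$ if $X$ is log-concave;*

**(c)** *$a$ if $X$ is symmetric and log-concave.*

### 4.3 The exact cost of debiasing

**Theorem 3.** *For $0<b<a\le1/4$, the critical caps are as follows.*

| Populations | $c^*(a,b)$ |
|---|---|
| Symmetric log-concave | $a$ |
| Log-concave | $\Psi(a,b)$ |
| Symmetric unimodal | $a+b$ |
| All | $a+b$ |

*The first two rows hold for all $a\le2/5$. Algorithm 1 attains the upper bounds in every dimension and for any number of groups, using a number of arrivals linear in $d$. The lower bounds hold with one group and $d=2$, even if the firm knows the population.*

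The proof is in Appendix C. Since the lower bounds apply to a fully informed firm, censoring adds nothing to the critical cap. In the unimodal lower bound, the two label distributions are translates of each other. So even in a shift model, unimodality gives no protection once the score has to change.

The upper bounds also hold cell by cell, with separate values of $a$ and $b$. They tolerate misspecification too. If each $P_j$ is within total variation $\eta$ of a log-concave distribution and $a+\eta<1/2$, applying Corollary 1 to those distributions gives the cap $\Psi(a+\eta,b+\eta)+\eta$.

### 4.4 Polynomial time without extra error

Step III searches over all rules. When the critical cap equals $a$, a convex program can replace this search, up to an arbitrarily small slack.

**Theorem 4.** *Let the population be log-concave, with $\mathrm{Var}_j\langle w,X\rangle\ge\lambda^2$ and $\mathbb E_j\langle w,X\rangle^2\le1$ for all cells $j$ and unit vectors $w$. Let $H_0$ be linear, with $e(H_0)\le1/2-\epsilon$. Put $\phi(c)=c(1-c)$, or $\phi(c)=c$ if the population is symmetric.*

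*Suppose goals $c_j\le1/2$ are given, and some linear rule has $e_j\le\phi(c_j)-4\epsilon$ for all $j$. There is an algorithm, with time and arrivals polynomial in $d,1/\epsilon,1/\lambda,1/\alpha,1/\beta$, that with probability at least $1-\beta$ has depth $\epsilon$, ends with $e_j\le c_j$ for all $j$, and satisfies*
$$e_j(H_t)\le\max\{e_j(H_s)+\epsilon,\ c_j\}\qquad\text{for all } j \text{ and } s<t.$$

The algorithm admits agents down to a lower bound just below its threshold. It then revises the score using the agents near the boundary. The details are in Appendix D.

### 4.5 Bounded exploration and fairness criteria

Now let each of two groups have its own linear rule. The *opportunity gap* is the absolute difference between their false negative rates.

**Proposition 1.** *Let the population be log-concave and $p,q\in(0,1/2)$. Suppose $H_0$ and $H^*$ both have false positive rates at most $p$, false negative rates at most $q$, and opportunity gap at most $\Delta$. Then they are joined by a path on which these quantities are at most $\Psi(p,p)$, $\Psi(q,q)$ and $\Delta$, respectively.*

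The proof is in Appendix E. With these three constraints as $\mathcal C$, Algorithm 1 certifies every such $H^*$, including the most accurate one. No deployed rule has a gap above $\Delta+4\delta/\alpha$. The exploration decisions thus obey the fairness constraint as well, up to this slack.

## 5 Numerical Illustration

The table evaluates the critical caps of Theorem 3.

| $a$ | $b$ | Symmetric log-concave | Log-concave | Unimodal |
|---|---|---|---|---|
| 0.10 | 0.095 | 0.10 | 0.1007 | 0.195 |
| 0.20 | 0.15 | 0.20 | 0.2000 | 0.35 |
| 0.20 | 0.19 | 0.20 | 0.2075 | 0.39 |
| 0.25 | 0.24 | 0.25 | 0.2657 | 0.49 |

## 6 Conclusion, Limitations, and Future Work

We determined the error a firm must tolerate to remove the bias of a linear rule by arbitrarily shallow exploration. The worst-case excess over the status quo is zero for symmetric log-concave populations, quadratic in the error rate for log-concave ones, and linear for unimodal ones.

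**Scope of the lower bounds.** They concern linear rules and small depth. A firm can avoid them by making one large jump, or by holding a lottery over all rejected agents. We have not determined the trade-off at intermediate depths.

**Computation.** Algorithm 1 uses polynomially many arrivals, but its search may take time exponential in $d$. We give no polynomial-time method for asymmetric populations with $a(1-a)<b<a$. We have not optimized the dependence on $\delta$ or $\epsilon$.

**Potential social impacts.** The guarantees protect the error rates of specified groups, rather than those of individuals. They also rely on correct observed labels and known base rates.

## References

[1] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[2] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.

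[3] Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, Z. S. Wu. Equal opportunity in online classification with partial feedback. *NeurIPS*, 2019.

[4] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

[5] S. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 2010.

[6] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[7] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.

[8] J. Fliege, B. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.

[9] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.

[10] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

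[11] H. Huang, B. Slomka, E. Werner. Ulam floating bodies. arXiv:1803.08224.

[12] V. Keswani, A. Mehrotra, L. E. Celis. Fair classification with partial feedback: an exploration-based data collection approach. *ICML*, 2024.

[13] N. Kilbertus, M. Gomez Rodriguez, B. Schölkopf, K. Muandet, I. Valera. Fair decisions despite imperfect predictions. *AISTATS*, 2020.

[14] C. Lagoa, X. Li, M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 2005.

[15] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[16] M. Meyer, S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 1991.

[17] B. H. Neumann. On an invariant of plane regions and mass distributions. *J. London Math. Soc.*, 1945.

[18] Z. Patáková, M. Tancer, U. Wagner. Barycentric cuts through a convex body. arXiv:2003.13536.

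[19] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[20] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.

[21] D. Wei. Decision-making under selective labels: optimal finite-domain policies and beyond. *ICML*, 2021.

[22] Y. Yang, Y. Liu, P. Naghizadeh. Adaptive data debiasing through bounded exploration. *NeurIPS*, 2022. arXiv:2110.13054.

[23] Y. Yang, Y. Liu, P. Naghizadeh. Adaptive bounded exploration and intermediate actions for data debiasing. arXiv:2504.08151.

[24] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

# Appendix

## A Proof of Theorem 1

Put $R=\lfloor8/\delta\rfloor$, $\tau=\delta/(8(R+1))$ and $u_t(H)=\mathbb P(H\setminus E_t)$. We use the standard VC bound [20]: for a fixed event $A$, a sample of size $O((v+\log(1/\beta'))/\tau^2)$ estimates $\mathbb P(H\cap A)$ within $\tau$ for all $H\in\mathcal H$, with probability $1-\beta'$.

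The sets $E_t$ and $H_t\setminus E_{t-1}$ are fixed before batch $t$ arrives. Apply the bound conditionally, for each $t\le R$, to the complement of $E_t$ and to the part of each cell in $H_t\setminus E_{t-1}$. There are at most $1/\alpha$ cells. Since the sets $H_s\setminus E_{s-1}$ with $s\le t$ partition $E_t$, a union bound gives, with probability $1-\beta$ and for all $t\le R$ and $H$,
$$|\hat u_t(H)-u_t(H)|\le\frac\delta8,\qquad \|\hat{\mathbf e}_t(H)-\mathbf e(H)\|_\infty\le\frac{u_t(H)+\delta/8}{\alpha}. \tag{3}$$

**Part (a).** Each new rule adds mass at least $\delta/8$ to the explored region. This can happen at most $R$ times.

**Part (b).** A certified rule has $u_t(H)\le7\delta/8$. The claims follow from (3).

**Part (c).** By (3), any rule with $\mathbf e(H)\in\mathcal C$ and $u_t(H)\le\delta/2$ is certified. Let $t$ be the last round. Along an acceptable path from $H_0$, the function $u_t$ is continuous and starts at zero. If it reached $\delta/2$, the rule at that point would be certified with $\hat u_t\ge3\delta/8$, and the algorithm would not have stopped. Hence $u_t<\delta/2$ on the whole path, and all its rules are certified. ∎

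## B Proofs of Theorem 2 and Corollary 1

We use two classical facts [6, Chapter 2].

- Log-concavity is preserved by affine maps. A log-concave distribution has convex support and has a log-concave density on the affine hull of that support.
- (Ball [2].) If $f$ is a log-concave density on the plane that is positive near $0$, then
$$K=\Big\{\xi:\ 2\int_0^\infty r f(r\xi)\,dr\ge1\Big\}$$
is a convex body with $0$ in its interior. No symmetry is required.

**Step 1: Reduction to a convex body.** View $V$ as a random point of the plane $\{v_1+v_2+v_3=0\}$. Every nonzero linear functional on this plane is a nonnegative combination of two coordinates, as one sees by subtracting its smallest coefficient from all three. It is therefore negative with probability at least $1-x_i-x_k>0$, for some $i\neq k$.

Thus no closed halfplane through $0$ contains the support, and $0$ is an interior point of it. So $V$ has a planar log-concave density $f$ that is positive near $0$. Form $K$ as above. Its radial function satisfies $\varrho(\xi)^2=2\int_0^\infty rf(r\xi)\,dr$ for unit $\xi$. By polar integration, the area of each sector of $K$ equals the probability of that sector. In particular, $K$ has area $1$.

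**Step 2: Bisecting the chords.** For a unit vector $n$, let $M(n)$ be the area of $K\cap\{\langle n,\cdot\rangle\ge0\}$. Then $M(n)+M(-n)=1$. As a function of the angle of $n$, $M$ has the continuous derivative
$$\tfrac12\big(\varrho(n^\perp)^2-\varrho(-n^\perp)^2\big). \tag{4}$$

Consider triples of unit vectors with $0\in\mathrm{conv}\{n_1,n_2,n_3\}$ and $M(n_i)\le x_i$. They form a compact set, which is nonempty by hypothesis. Choose a triple minimizing $\sum_iM(n_i)$.

No two of its vectors are opposite, because $x_i+x_k<1$. Hence $0$ is interior to their convex hull, and it stays so under small perturbations. Each $n_i$ is therefore a local minimum of $M$. By (4), the origin bisects the three distinct chords of $K$ perpendicular to the $n_i$.

**Step 3: The hexagon.** The six endpoints span a centrally symmetric convex hexagon $Z\subseteq K$. The chords divide $K$ into six sectors. Each consists of a triangle of $Z$ and an *outer piece* beyond one edge of $Z$. Opposite triangles have equal areas.

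For $i\ne k$, the part of $K$ where $\langle n_i,\cdot\rangle$ and $\langle n_k,\cdot\rangle$ are both negative is a single sector, since the third functional is positive there. Its area minus that of the opposite sector equals $1-M(n_i)-M(n_k)$. Its outer piece therefore has area at least $1-x_i-x_k>0$.

This gives three outer pieces, one for each pair of opposite edges. Call their areas $A_1,A_2,A_3$. It suffices to show that $\sum_i\sqrt{A_i}\le1$.

No two adjacent edges of $Z$ are collinear. Otherwise they and their opposites would lie in $\partial K$, and two of the $A_i$ would vanish.

**Step 4: The area bound.** Write the edge vectors counterclockwise as $s_1,s_2,s_3,-s_1,-s_2,-s_3$, with $A_i$ belonging to $\pm s_i$. For $i<k$, put $D_{ik}=\det(s_i,s_k)>0$. Splitting $Z$ into three parallelograms gives
$$\mathrm{area}(Z)=D_{12}+D_{13}+D_{23}.$$

An outer piece lies in the triangle formed by its edge and the extensions of the two adjacent edges. Indeed, a point of $K$ strictly beyond the lines of two adjacent edges would put their common vertex in the interior of $K$.

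Since $s_2=(D_{23}s_1+D_{12}s_3)/D_{13}$, the triangle over $\pm s_2$ has area $D_{12}D_{23}/(2D_{13})$. The same computation for the other edges gives
$$A_1\le\frac{D_{12}D_{13}}{2D_{23}},\qquad A_2\le\frac{D_{12}D_{23}}{2D_{13}},\qquad A_3\le\frac{D_{13}D_{23}}{2D_{12}}.$$
Hence $2\sqrt{A_iA_k}\le D_{ik}$, and
$$\Big(\sum_i\sqrt{A_i}\Big)^2\le A_1+A_2+A_3+\mathrm{area}(Z)\le\mathrm{area}(K)=1. \qquad ∎$$

**Proof of Corollary 1.** Let $0<t<1$ and $m=\Pr(\ell_t(X)\ge0)$. Part (a) is the union bound. It gives $m<1$, so $\ell_t$ is not identically zero and $\Pr(\ell_t(X)=0)=0$.

For (b), suppose $m>a$. Apply Theorem 2 to $\big((1-t)\ell_0(X),\,t\ell_1(X),\,-\ell_t(X)\big)$ with bounds $(a,b,1-m)$. All pairwise sums are below $1$, so
$$\sqrt{m-b}\le\rho-\sqrt{m-a}.$$
Squaring and using $a+b=2\rho-\rho^2$ gives
$$2\rho\sqrt{m-a}\le\rho^2-(a-b)=2(\rho-a).$$
Thus $m\le\Psi(a,b)$.

For (c), we use the following known theorem [16, 14, 5]: if $X$ is symmetric and log-concave and $a\le1/2$, the upper $a$-quantile $q(w)$ of $\langle w,X\rangle$ is convex in $w$. Both endpoints satisfy $\theta\ge q(w)$, and hence so does $\ell_t$. ∎

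## C Proof of Theorem 3

### C.1 Upper bounds

Let $H_0=\{\ell_0\ge0\}$, and let $H^*=\{\ell_1\ge0\}$ have $e(H^*)\le b$. The rules $\{\ell_t\ge0\}$ form a path, because each has a boundary of probability zero. Apply Corollary 1 to $\ell_0,\ell_1$ in cells with $y=0$, and to their negatives in cells with $y=1$. All error rates on the path are then at most the value $c_0$ in the table.

Given $c>c_0$ and $\delta>0$, choose $\delta'$ with $2\delta'/\alpha\le\min\{c-c_0,\delta\}$. Run Algorithm 1 with parameter $\delta'$, failure probability $\delta$, and $\mathcal C=\{\mathbf e:\max_je_j\le c_0\}$. Finally, deploy the certified rule whose largest estimated error rate is smallest.

By Theorem 1, the depth and the cap are respected, and $H^*$ is certified. The final rule therefore has $e\le b+2\delta'/\alpha\le b+\delta$. Linear rules have VC dimension $d+1$, which gives the bound on arrivals.

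### C.2 A criterion for being trapped

Take one group with equally likely labels. Let the qualified distribution $P_1$ be the reflection through the origin of the unqualified distribution $P_0$. A linear rule whose boundary passes through the origin then has two equal error rates.

**Lemma 1.** *Let $p$ be in the support of $P_0$, with $p\notin H_0$. Suppose that:*

*(i) every closed halfplane containing $p$ and $-p$ has $P_0$-mass at least $m$;*

*(ii) $P_0(\langle w,X\rangle\ge0)\ge a'$ whenever $\langle w,p\rangle<0$.*

*Then for every $c<m$ and all small enough $\delta$, every sequence of linear rules with depth $\delta$ and cap $c$ has $e(H_t)\ge a'$ for all $t$.*

*Proof.* Suppose $e(H)\le c$. By (i) and reflection, neither $H$ nor the closure of its complement contains both $p$ and $-p$. So its boundary strictly separates them.

The parameters $(w,\theta)$ with $\|w\|=1$ and $e(H)\le c$ form a compact set. Their boundaries therefore all miss some fixed disc $B$ centered at $p$. Each of these rules admits all of $B$ or none of it.

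Take $\delta<\mathbb P(B)$. Since $H_0$ misses $B$, induction shows that every $H_t$ does. Hence its normal satisfies $\langle w,p\rangle<0$. If $\theta\le0$, its false positive rate is at least $a'$ by (ii). If $\theta\ge0$, the same holds for its false negative rate by reflection. ∎

If also $e(H_0)=a$, some rule has $e=b$, and $a'>b$, the lemma gives $c^*(a,b)\ge m$.

### C.3 Log-concave populations

There is nothing to prove when the claimed cap is $a$. So let $a(1-a)<b<a\le2/5$, which implies $a<\rho$. Put
$$\mu_1=\frac\rho2,\qquad \mu_2=\frac b{2\rho},\qquad \mu_3=\frac a{2\rho}.$$
These numbers sum to $1$, and each is below $1/2$.

Let $P_0$ be uniform on a triangle $T$ in which the origin has barycentric coordinates $(\mu_1,\mu_2,\mu_3)$. For a point with barycentric coordinates $\xi_i$, put $u_i=\xi_i/\mu_i-1$. These are linear functions, with
$$\sum_i\mu_iu_i=0,\qquad T=\{u_1,u_2,u_3\ge-1\}.$$

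The halfplane $\{u_i+u_k\le0\}$ cuts off a corner of $T$ whose sides have relative lengths $2\mu_i$ and $2\mu_k$. Its mass is thus $4\mu_i\mu_k$. Consequently:

- $H_0=\{u_1+u_3\le0\}$ has error rates $a$.
- $H^*=\{u_1+u_2\le0\}$ has error rates $b$.
- $\{u_2+u_3\ge0\}$ has mass $m=1-ab/\rho^2=\Psi(a,b)$, which is below $1/2$ by (1).

Let $p$ be the point with $u_2=-1$ and $u_3=1$. There $|u_1|=|\mu_2-\mu_3|/\mu_1<1$. Hence $p\in H^*\setminus H_0$, and the line $u_2+u_3=0$ meets $T$ exactly in the chord $[-p,p]$.

To check (i), let a halfplane $H$ contain this chord. The convex set $T\setminus H$ lies on one side of the chord. So $P_0(H)\ge\min\{m,1-m\}=m$.

To check (ii), minimize $P_0(\langle w,X\rangle\ge0)$ over unit vectors with $\langle w,p\rangle\le0$. The two endpoints of this half circle give $m$ and $1-m$. At an interior minimum, the origin bisects the chord, by (4). An endpoint of that chord lies in $\partial T\cap\partial(-T)$, so it has $u_i=-1$ and $u_k=1$ for some $i\ne k$. The chord thus lies on a line $u_i+u_k=0$.

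The only interior candidates are therefore $H_0$ and the complement of $H^*$, with masses $a$ and $1-b$. The minimum is $a$. Lemma 1 with $a'=a$ gives $c^*(a,b)\ge\Psi(a,b)$.

### C.4 Unimodal populations

Let $b<a\le1/4$ and let $L$ be large. Let $P_0$ be a mixture of uniform distributions on three rectangles centered at $(-1,-1)$:

- a horizontal $2L\times1$ bar, with weight $2aL/(L-1)$;
- a vertical $1\times2L$ bar, with weight $2bL/(L-1)$;
- an axis-parallel unit square, with the remaining weight.

Every linear score is a mixture of symmetric log-concave variables with a common center, so it is symmetric and unimodal. Also, $P_1$ is a translate of $P_0$. The rules $H_0=\{x_1\ge0\}$ and $H^*=\{x_2\ge0\}$ have error rates $a$ and $b$. Take $p=(-3/2,3/2)$, which lies in the vertical bar and outside $H_0$.

To check (i), let $\{\langle w,x\rangle\ge\theta\}$ contain $\pm p$, so that $\theta\le-\frac32|w_1-w_2|$. If it contains $(-1,-1)$, its mass is at least $1/2$. Otherwise $w_1+w_2>\frac32|w_1-w_2|$. Then $w_1$ and $w_2$ are positive and within a factor $5$ of each other. The halfplane thus contains the part of the horizontal bar with $x_1\ge15/2$ and the part of the vertical bar with $x_2\ge15/2$. So (i) holds with
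$$m=(a+b)\frac{L-9}{L-1}.$$

To check (ii), note that $\langle w,p\rangle<0$ means $w_1>w_2$. If $w_1+w_2\le0$, the halfplane $\{\langle w,x\rangle\ge0\}$ contains the center and has mass at least $1/2$. Otherwise $w_1>|w_2|$, and it contains the part of the horizontal bar with $x_1\ge3/2$. So (ii) holds with $a'=a(L-3)/(L-1)$, which exceeds $b$ for large $L$.

Letting $L\to\infty$ gives $c^*(a,b)\ge a+b$ in the last two rows. ∎

## D Proof of Theorem 4

We use two bounds for a real log-concave variable with standard deviation $s$ and distribution function $G$. Its density is at most $1/s$ [15, Lemma 5.5] and at least $\min\{G,1-G\}/(\sqrt3\,s)$ [4, Proposition 4.1].

**Step 1: The algorithm.** The hypotheses force $\epsilon\le1/8$ and $\lambda\le1$. Set
$$\gamma=\frac{\epsilon\lambda}4,\qquad \kappa=\frac{\epsilon^2\lambda}{20},\qquad \eta=\frac{\kappa\gamma^2}4,\qquad N=\frac4{\eta\kappa}.$$
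Let $\zeta$ be an independent variable with density $S'(t)=(1-|t|)_+$ and distribution function $S$. Put $\sigma_j=1$ if $y=0$ and $\sigma_j=-1$ if $y=1$. Identify affine functions with their coefficient vectors, and define the smoothed error
$$F_j(\ell)=\Pr\nolimits_j(\sigma_j\ell(X)+\gamma\zeta\ge0)=\mathbb E_jS(\sigma_j\ell(X)/\gamma).$$
For an affine function $u$,
$$\nabla F_j(\ell)\cdot u=\sigma_j\,\mathbb E_j\big[S'(\ell(X)/\gamma)\,u(X)\big]/\gamma .$$

Start from the score $\ell$ of $H_0$, scaled so that $\|w\|=1$, and repeat:

1. Deploy $\{\ell\ge-\gamma\}$. Estimate each $F_j$ within $\epsilon/4$ and each $\nabla F_j$ within $\kappa/4$.
2. Stop if $\hat F_j\le c_j-\epsilon$ for all $j$. Otherwise call $j$ *active* if $\hat F_j\ge c_j-2\epsilon$.
3. Find $u$ with $\|u\|\le1$, with linear part orthogonal to $w$, and with $\widehat{\nabla F_j}\cdot u\le-3\kappa/4$ for all active $j$. Replace $\ell$ by $\ell+\eta u$.

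Both $S(\ell/\gamma)$ and $S'(\ell/\gamma)$ vanish on rejected agents, and $S(-t)=1-S(t)$. So sample averages over admitted agents give unbiased estimates. Their total variance per arrival is at most $(d+1)/(\alpha\gamma^2)$ for each estimated quantity. By Chebyshev's inequality, batches of polynomial size make all estimates in the first $N+1$ rounds accurate with probability $1-\beta$. Assume this event.

We show by induction that $F_j\le1/2$ and that the third step is feasible. Initially $F_j\le e_j(H_0)+\gamma/\lambda\le1/2$. During the first $N$ updates, orthogonality gives $1\le\|w\|^2\le1+N\eta^2\le2$.

**Step 2: A common descent direction exists.** Let $\ell^*=\langle w^*,\cdot\rangle-\theta^*$ be the promised rule, with $\|w^*\|=1$. Let $p_j=\mathbb E_jS'(\ell/\gamma)/\gamma$ be the density at zero of $\sigma_j\ell(X)+\gamma\zeta$. This variable is log-concave, with variance at most $3$.

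An active cell has $F_j\ge c_j-9\epsilon/4\ge\epsilon$, so $p_j\ge\epsilon/3$. Since $\phi$ is increasing and 1-Lipschitz on $[0,1/2]$,
$$P_j(\sigma_j\ell^*+\eps\lambda\ge0)\le e_j(\{\ell^*\ge0\})+\epsilon<\phi(F_j),$$
where $\eps=\epsilon$. Apply Corollary 1 to the vector $(X,\zeta)$, using part (c) in the symmetric case. For all $t\ge0$, it gives
$$\Pr\nolimits_j\big(\sigma_j\ell+\gamma\zeta+t(\sigma_j\ell^*+\epsilon\lambda)\ge0\big)\le F_j .$$
Equality holds at $t=0$. Differentiating there yields $\nabla F_j\cdot\ell^*\le-\epsilon\lambda p_j$. Also $|\nabla F_j\cdot\ell|\le\gamma p_j$. Hence
$$u^*=\ell^*-\frac{\langle w,w^*\rangle}{\|w\|^2}\,\ell$$
satisfies $\nabla F_j\cdot u^*\le-\epsilon^2\lambda/4$ for every active $j$. Its linear part is orthogonal to $w$ and has norm at most $1$.

The error rates of $\ell^*$ and the smoothed error rates of $\ell$ are at most $1/2$. The second moment bound therefore gives $|\theta^*|\le\sqrt2$ and $|\theta|/\|w\|\le\sqrt2+\gamma$. So $\|u^*\|\le4$, and $u^*/4$ meets the descent constraints with slack $\kappa/4$. This convex program can thus be solved in polynomial time.

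**Step 3: Progress.** Any solution has $\nabla F_j\cdot u\le-\kappa/2$ for active $j$, and $\mathbb E_ju(X)^2\le2$ for all $j$. Since $S'$ is 1-Lipschitz, active cells satisfy
$$F_j(\ell+\eta u)\le F_j(\ell)-\frac{\eta\kappa}2+\frac{\eta^2}{\gamma^2}=F_j(\ell)-\frac{\eta\kappa}4 .$$
An inactive cell has $F_j\le c_j-7\epsilon/4$. Its value changes by at most $\sqrt2\,\eta/\gamma\le\epsilon/4$, so it ends at most $c_j-3\epsilon/2$. This preserves $F_j\le1/2$.

Before any update, $\max_j(F_j-c_j)\ge-5\epsilon/4$. Each update therefore lowers this maximum by at least $\eta\kappa/4$. It starts at most $1/2$, so fewer than $N$ updates occur.

**Step 4: The guarantees.** The density of $\ell(X)$ is at most $1/\lambda$ in every cell. So each deployed error rate is within $\gamma/\lambda=\epsilon/4$ of $F_j$. The stopping condition gives $e_j\le c_j$ at the end. By Step 3, $F_j$ never exceeds the larger of any earlier value and $c_j-3\epsilon/2$, which gives the displayed inequality of the theorem.

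The first deployment adds mass at most $\gamma/\lambda$ to $H_0$. Each later one adds at most
$$\mathbb P(-2\gamma\le\ell<-\gamma)+\mathbb P(\eta|u|\ge\gamma)\le\frac\gamma\lambda+\frac{2\eta^2}{\gamma^2}\le\epsilon. \qquad ∎$$

## E Proof of Proposition 1

Let $Q=\Psi(q,q)\in(0,1)$. The distribution function of a nonconstant log-concave score is continuous, and it is strictly increasing wherever its value is in $(0,1)$. We build the path in three stages.

First, start from $H_0$. If a threshold lies below the support of its group's qualified scores, slide it up to that support. Raise the threshold of the group with the smaller false negative rate until the two rates agree. Then raise both thresholds together until both rates equal $Q$. Neither the false positive rates nor the gap increase.

Second, interpolate linearly between each group's scores under $H_0$ and $H^*$. By Corollary 1, the interpolated rules have false positive rates at most $\Psi(p,p)<1$ and false negative rates at most $Q<1$. In particular, their normal vectors never vanish. Replace each interpolated threshold by the $Q$-quantile of the group's qualified scores, which is continuous in the normal vector. This can only raise the threshold. So the false positive bound persists, and the gap is zero.

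Third, apply the first stage to $H^*$ and traverse it backwards. ∎
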